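# The Memory–Perception Tradeoff in Slow Passive POMDPs with Weak Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Passive POMDP with information constraints, an agent pays both for what it senses and for what it remembers. The resulting planning problem is not convex. We determine the limit of its global optimum, over all finite memories and time-dependent policies, when observations have strength $\delta\to0$, a finite irreducible world changes at a rate of order $\delta^2$, and the horizon is much longer than $\delta^{-2}$. Counting one feature of the observations costs $\log(1/\delta)$ nats of memory rate, to first order, and we prove that no policy does asymptotically better than counting. For the symmetric channel we find the limiting boundary explicitly. There, additional memory reduces the sensory rate needed for a given distortion by a factor of at most $2\log2$, and this constant is sharp.

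## 1. Introduction

### 1.1. Slow Worlds and Weak Observations

A Passive POMDP (Fox & Tishby, 2012) consists of a hidden Markov chain $W_1,\dots,W_n$ with transition matrix $p$, and observations $O_t$ drawn from $\sigma(\cdot|W_t)$. An agent updates a memory state by a rule $q_t(M_t|M_{t-1},O_t)$. The memory state determines an action, which has a cost but no effect on the world.

We study worlds in which evidence has to be accumulated. The domains $\mathcal W$ and $\mathcal O$ are finite and fixed, and

$$p=I+\delta^2Q,\qquad \sigma(o|w)=\sigma_0(o)\big(1+\delta g_w(o)\big),\qquad \delta\to0,\qquad n\delta^2\to\infty. \tag{1}$$

Here $Q$ is an irreducible Markov generator, $\sigma_0$ is a positive distribution, and each $g_w$ has mean zero under $\sigma_0$. The initial distribution $P_1$ is arbitrary. It takes about $\delta^{-2}$ observations to learn a constant amount about the state, and about as long for the state to change. Logarithms are natural, and we write $\ell=\log(1/\delta)$.

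### 1.2. The Price of Memory

Fox and Tishby limit the information rate of the memory to $R_M$, and that of the sensor to $R_S$. They give a local optimization algorithm for a fixed memory domain, and observe in simulations that the two rates can be traded against each other. This leaves open how much could be gained by a better search or a larger domain, and how far the tradeoff extends.

We answer these questions in the regime (1).

1. The optimal distortion at rates $(R_M,R_S)=(m\ell,s)$, with $m,s>0$, converges to the value of a convex problem (theorem 1). The main step is a lower bound for all policies. A policy built from counters attains it.
2. A policy with memory rate $o(\ell)$ is asymptotically no better than a constant action (corollary 7). This covers every policy on a fixed memory domain.
3. For the symmetric channel, a scalar differential equation gives the limiting boundary (theorem 10). Memory can replace perception only up to the sharp factor $2\log2\approx1.39$ (corollary 11).

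Section 2 defines the limit problem. Section 3 turns a one-step rate-distortion problem into a potential function. Section 4 uses it to prove the lower bound, and then constructs the matching policy. Section 5 solves the symmetric channel.

### 1.3. Related Work

Information costs on memory have also been analyzed in linear-Gaussian models (Fox & Tishby, 2016; Azeredo da Silveira et al., 2020). Kutay et al. (2026) bound the loss of finite-state controllers by asking whether the memory can identify the right action. In our symmetric channel the action takes one bit, and the expense lies in computing it recursively.

The logarithmic order of that expense is known for static worlds. Braverman et al. (2020) proved that computing the majority of $n$ random coins with high probability takes $\Omega(\log n)$ bits; see also Braverman et al. (2021). The closest result is due to Wu et al. (2026). For a $K$-state streaming estimator of a $d$-dimensional Gaussian mean, they bound the trace of the Fisher information by $2n(2\log K+d)/\log(n+2)$, and they obtain the minimax risk up to constant factors. Their proof telescopes a smoothed entropy of the conditional score.

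Our lower bound shares the plan of telescoping a smoothed potential. It gives the exact limiting value, for a changing world and an arbitrary cost, and it charges only the information passed between consecutive memory states. It also allows a simultaneous sensory constraint, with sensing that depends on the memory. For this a trace bound is not enough, and we control individual eigenvalues (lemma 4).

Several tools are borrowed. Rate-distortion with Bregman divergences is treated by Banerjee et al. (2005). The covariance bound in lemma 2 is the stability condition of deterministic annealing (Rose, 1994). Kawabata & Dembo (1994) relate rate-distortion growth to dimension. Duality for controlled diffusions and the smoothing of subsolutions are standard methods (Fleming & Vermes, 1989; Krylov, 2000). The limit problem controls the filter of Wonham (1964). Assaf (1997) solved a related two-state problem, with a cost on sampling and none on memory.

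## 2. Preliminaries

Fix a finite action set $\mathcal A$ and a cost $d:\mathcal W\times\mathcal A\to[0,1]$. A *policy* specifies a finite domain $\mathcal M$, an action $A(M)$ for each memory state, an initial state $M_0$ independent of the world, and the transitions $q_t$. All of these may depend on $\delta$. Taking $\mathcal M=\mathcal A$ gives the original formulation.

Let $\mathcal D,\mathcal I_M,\mathcal I_S,\mathcal I_C$ be the averages over $1\le t\le n$ of

$$\mathrm E\,d(W_t,A(M_t)),\quad I(M_{t-1};M_t|O_t),\quad I(O_t;M_t|M_{t-1}),\quad I(M_{t-1},O_t;M_t).$$

The boundary $\mathcal D^*_\delta(R_M,R_S)$ is the infimum of $\mathcal D$ subject to $\mathcal I_M\le R_M$, $\mathcal I_S\le R_S$ and $\mathcal I_C\le R_M+R_S$. By the chain rule,

$$\mathcal I_M\le\mathcal I_C\le\mathcal I_M+\log|\mathcal O|. \tag{2}$$

An *attention* $u$ consists of a channel $\kappa$ from $O$ to a finite-valued output $X$, and a vector of *features* $\phi(X)\in\mathbb R^r$ with $0\le r<|\mathcal W|$. The subscript $0$ indicates that $O\sim\sigma_0$. We require $\mathrm E_0\phi=0$ and $\mathrm E_0\phi\phi^\top=I$, and define

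$$r(u)=r,\qquad i(u)=I_0(O;X),\qquad \mu_w=\mathrm E_0[g_w(O)\phi(X)],\qquad J_u(w,w')=\langle\mu_w,\mu_{w'}\rangle.$$

These quantities are bounded uniformly in $u$.

Let $\mathcal S$ be the simplex of beliefs. For $y\in\mathcal S$, put $\bar d(y)=\min_a\sum_wy_wd(w,a)$ and $\Sigma_y=\operatorname{diag}(y)-yy^\top$. An agent that sums the features of $u$ moves its belief approximately as a diffusion with generator

$$\mathcal G_uh(y)=\langle Q^\top y,\nabla h(y)\rangle+\tfrac12\operatorname{tr}\big(\Sigma_yJ_u\Sigma_y\nabla^2h(y)\big).$$

Only derivatives along $\mathcal S$ enter this formula. For prices $\alpha,\beta\ge0$, let $c(y,u)=\bar d(y)+\alpha r(u)+\beta i(u)$, and define

$$\Lambda_h=\inf_{y,u}\big[c(y,u)-\mathcal G_uh(y)\big],\qquad \Lambda(\alpha,\beta)=\sup_h\Lambda_h, \tag{3}$$

where $h$ ranges over convex $C^2$ functions on $\mathcal S$. Taking $h=0$ shows that $\Lambda\ge0$. Taking $y$ stationary and $u$ trivial shows that $\Lambda\le1$.

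**Theorem 1.** *In the regime (1), for all $m,s>0$,*

$$\lim_{\delta\to0}\mathcal D^*_\delta(m\ell,s)=\mathcal D^*(m,s)\overset{def}{=}\sup_{\alpha,\beta\ge0}\big[\Lambda(\alpha,\beta)-\alpha m-\beta s\big].$$

The proof is completed in section 4.3. Throughout, $C$ and $c_0$ are positive constants that may change between occurrences. They depend only on $Q,\sigma_0,g,d$, the prices and, in sections 3 and 4.1, the function $h$. Error terms for random quantities are meant in $L^1$ unless stated otherwise.

## 3. One-Step Optimization as a Potential

### 3.1. Variational Principle

The expectation of a convex function of the belief measures what an agent knows. We need a version that also reflects how finely this knowledge is stored, and obtain it by compressing the belief.

Identify the affine hull of $\mathcal S$ with $\mathbb R^k$. Call $h$ *regular* if it is smooth on $\mathbb R^k$, has bounded second and third derivatives, and has Hessian $K_y=\nabla^2h(y)\succeq c_0I$.

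Regular functions suffice in (3), because $\Lambda_h$ is continuous in the $C^2(\mathcal S)$ norm. To approximate a given $h$, dilate it slightly about the center of $\mathcal S$, extend it by the supremum of its tangent planes, mollify, and add a small multiple of $|y|^2$.

Fix a regular $h$, with Bregman divergence

$$B(y,z)=h(y)-h(z)-\langle\nabla h(z),y-z\rangle.$$

For a finite-valued random belief $Y$ and a scale $0<\eta\le1$, define

$$R_\eta(Y)=\min_Z\Big[I(Y;Z)+\eta^{-1}\mathrm EB(Y,Z)\Big],\qquad \Psi_\eta(Y)=\mathrm Eh(Y)-\eta R_\eta(Y),$$

where $Z$ is finite-valued in $\mathbb R^k$. The choice $Z=\mathrm EY$ shows that $h(\mathrm EY)\le\Psi_\eta(Y)\le\mathrm Eh(Y)$. Hence $|\Psi_\eta|\le C$.

As in the Blahut–Arimoto algorithm, treat the output distribution $\nu$ as a separate parameter and optimize the channel first. This gives

$$\Psi_\eta(Y)=\max_\nu\mathrm Ef_\nu(Y),\qquad f_\nu(y)=\eta\log\sum_z\nu(z)e^{(h(y)-B(y,z))/\eta}. \tag{4}$$

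Each $f_\nu$ is convex, since $h(y)-B(y,z)$ is affine in $y$.

The maximum is attained by a finitely supported $\nu$. Indeed, the vectors $(e^{-B(y,z)/\eta})_{y\in\operatorname{supp}Y}$, together with $0$, form a compact set. Its convex hull is compact, and a maximizer gives no weight to $0$.

Fix a maximizer $\nu$ and write $f=f_\nu$. For every $y\in\mathbb R^k$, define the distribution $P_y(z)\propto\nu(z)e^{-B(y,z)/\eta}$. The optimal $Z$ is drawn from $P_Y$. Put

$$\xi=(Y-Z)/\sqrt\eta,\qquad \dim_\eta(Y)=2\eta^{-1}\mathrm EB(Y,Z).$$

The second quantity serves as the dimension of $Y$ at resolution $\sqrt\eta$.

### 3.2. Properties of the Optimal Channel

**Lemma 2.** *We have $\mathrm E[\xi\xi^\top|Z]\preceq K_Z^{-1}$ and $\mathrm Ee^{c_0|\xi|^2}\le C$. Moreover,*

$$\int_{\delta^2}^1\dim_\eta(Y)\,\frac{d\eta}\eta\le2R_{\delta^2}(Y). \tag{5}$$

*Proof.* Moving $\nu$ toward a point mass at any $z'$ cannot increase (4). Therefore

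$$\mathrm E\,\frac{e^{-B(Y,z')/\eta}}{\sum_z\nu(z)e^{-B(Y,z)/\eta}}\le1,$$

with equality on the support of $\nu$. It follows that $Z\sim\nu$ and that

$$\mathrm E\big[e^{(B(Y,z)-B(Y,z'))/\eta}\,\big|\,Z=z\big]\le1.$$

Given $v\in\mathbb R^k$, choose $z'$ with $\nabla h(z')=\nabla h(z)+\sqrt\eta\,v$. Since

$$B(Y,z)-B(Y,z')=\langle\nabla h(z')-\nabla h(z),Y-z\rangle-B(z,z'),$$

we get $\mathrm E[e^{\langle v,\xi\rangle}|Z=z]\le e^{B(z,z')/\eta}$. The last exponent is at most $C|v|^2$, so $\xi$ is sub-Gaussian. As $v\to0$, the exponent equals $\frac12v^\top K_z^{-1}v+o(|v|^2)$. This gives $\mathrm E[\xi|Z]=0$ and the covariance bound.

Finally, $R_\eta$ is a nonnegative concave function of $1/\eta$, with supergradient $\mathrm EB(Y,Z)$. Integrating gives (5). $\square$

The channel changes little over distances much smaller than $\sqrt\eta$.

**Lemma 3.** *Let $S\ge0$ be independent of $Z$ given $Y$, with $\mathrm Ee^{c_0S^2}\le C$. For all sufficiently small $\rho$ there is a random variable $\omega$, with $\mathrm E\omega^8\le C\rho^8$, such that*

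$$\left|\frac{P_{y'}(Z)}{P_Y(Z)}-1\right|\le\omega\quad\text{simultaneously for all }y'\text{ with }|y'-Y|\le\rho\sqrt\eta\,S.$$

*Proof.* The ratio equals $e^{T(Z)}/\sum_zP_Y(z)e^{T(z)}$, where

$$T(z)=\eta^{-1}\langle\nabla h(z)-\nabla h(Y),y'-Y\rangle.$$

We have $|T(Z)|\le\rho U$, where $U=C(S^2+|\xi|^2)$ has a bounded exponential moment. Define $1+\omega=e^{\rho U}\,\mathrm E[e^{\rho U}|Y,S]$. By Jensen's inequality the ratio lies between $(1+\omega)^{-1}$ and $1+\omega$. Hölder's inequality gives the moment bound. $\square$

Let $\zeta=(\nabla h(Z)-\nabla h(Y))/\sqrt\eta$, so that $|\zeta|\le C|\xi|$. Differentiating (4), with $Y$ held fixed, gives

$$\nabla f(y')=\nabla h(Y)+\sqrt\eta\,\mathrm E_{P_{y'}}\zeta,\qquad \nabla^2f(y')=\operatorname{Cov}_{P_{y'}}\zeta.$$

Thus $\mathrm E\|\nabla^2f(Y)\|\le C$. Lemma 3 with $S=1$ gives

$$\mathrm E\sup_{y'}|\nabla f(y')-\nabla h(Y)|\le C\sqrt\eta,\qquad \mathrm E\sup_{y'}\|\nabla^2f(y')-\nabla^2f(Y)\|\le C\rho, \tag{6}$$

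where the suprema are over $|y'-Y|\le\rho\sqrt\eta$. Also $|\zeta+K_Y\xi|\le C\sqrt\eta\,|\xi|^2$, so

$$\nabla^2f(Y)\preceq K_Y\,\mathrm E[\xi\xi^\top|Y]\,K_Y+O(\sqrt\eta). \tag{7}$$

### 3.3. Averaging over Scales

We would like $f$ to be no more curved than $h$ at typical beliefs. Lemma 2 does not imply this, because it conditions on $Z$ while (7) conditions on $Y$. The property does hold after averaging over separated scales.

Let $f_1,\dots,f_N$ be the optimal functions for $Y$ at scales $\eta_1>\dots>\eta_N$, and put

$$F=\frac1N\sum_jf_j,\qquad \Pi(y)=K_y^{-1/2}\,\nabla^2F(y)\,K_y^{-1/2}\succeq0.$$

**Lemma 4.** *Fix $N$, and let $\eta_1\to0$ and $\eta_{j+1}/\eta_j\to0$ for each $j<N$. Uniformly in the distribution of $Y$,*

$$\mathrm E\operatorname{tr}\Pi(Y)\le\frac1N\sum_j\dim_{\eta_j}(Y)+o(1),\qquad \mathrm E\big(\lambda_{\max}(\Pi(Y))-1\big)_+\le\frac C{\sqrt N}+o(1).$$

*Proof.* The first claim follows from (7), since $2B(Y,Z)/\eta=\xi^\top K_Y\xi+O(\sqrt\eta)$.

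For the second, draw $Z_1,\dots,Z_N$ independently given $Y$. Let

$$\Gamma_j(z)=\mathrm E[\xi_j\xi_j^\top|Z_j=z],\qquad \Xi_j=\xi_j\xi_j^\top-\Gamma_j(Z_j).$$

By lemma 2, $\mathrm E\|\Xi_j\|^2\le C$. We show that these matrices are nearly orthogonal. For $i<j$, define

$$\Omega_i(y)=\sum_zP^{(i)}_y(z)\big[\eta_i^{-1}(y-z)(y-z)^\top-\Gamma_i(z)\big].$$

Then $\mathrm E[\Xi_i|Y,Z_j]=\Omega_i(Y)$ and $\mathrm E[\Xi_j|Z_j]=0$, so

$$\mathrm E\langle\Xi_i,\Xi_j\rangle=\mathrm E\langle\Omega_i(Y)-\Omega_i(Z_j),\Xi_j\rangle.$$

With $\rho=\sqrt{\eta_j/\eta_i}$, we have

$$\Omega_i(Z_j)=\mathrm E\left[\frac{P^{(i)}_{Z_j}(Z_i)}{P^{(i)}_Y(Z_i)}\Big((\xi_i-\rho\xi_j)(\xi_i-\rho\xi_j)^\top-\Gamma_i(Z_i)\Big)\,\middle|\,Y,Z_j\right].$$

Apply lemma 3 at scale $\eta_i$ with $S=|\xi_j|$. By Hölder's inequality, $\Omega_i(Y)-\Omega_i(Z_j)$ is $O(\rho)$ in $L^2$. Hence $\mathrm E\langle\Xi_i,\Xi_j\rangle=o(1)$, and the average $\bar\Xi=N^{-1}\sum_j\Xi_j$ satisfies $\mathrm E\|\bar\Xi\|\le C/\sqrt N+o(1)$.

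Lemma 2 gives $\Gamma_j(Z_j)\preceq K_{Z_j}^{-1}=K_Y^{-1}+o(1)$. So by (7),

$$\Pi(Y)\preceq I+K_Y^{1/2}\,\mathrm E[\bar\Xi|Y]\,K_Y^{1/2}+o(1).\qquad\square$$

## 4. Sequential Rate-Distortion

### 4.1. Lower Bound

Fix any policy. In each step consider three beliefs about $W_t$:

$$Y_t^-=\Pr(W_t=\cdot\,|M_{t-1}),\qquad Y_t=\Pr(W_t=\cdot\,|M_{t-1},M_t),\qquad b_t=\Pr(W_t=\cdot\,|M_t).$$

They satisfy $b_t=\mathrm E[Y_t|M_t]$ and, for $t\ge2$, $Y_t^-=b_{t-1}+\delta^2Q^\top b_{t-1}$.

Given $M_{t-1}$, the transition $q_t$ is a channel $\kappa$ from $O_t$ to $X=M_t$. Write $y=Y_t^-$, and let $\bar g_w(x)=\mathrm E_0[g_w(O)|X=x]$. The output $x$ has probability $\Pr_0(x)(1+\delta\langle y,\bar g(x)\rangle)$, and Bayes' rule gives

$$\Delta_t\overset{def}{=}Y_t-Y_t^-=\frac{\delta\,\Sigma_y\bar g(X)}{1+\delta\langle y,\bar g(X)\rangle}. \tag{8}$$

In particular $|\Delta_t|\le C\delta$, and $\mathrm E[\Delta_t|M_{t-1}]=0$.

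The conditional distribution of $O_t$ is within a factor $1\pm C\delta$ of $\sigma_0$. The formula $I(O;X)=\min_\nu\sum_o\Pr(o)\,\mathrm{D_{KL}}(\kappa(\cdot|o);\nu)$ therefore shows that

$$I(O_t;X|M_{t-1})=\mathrm E\,I_0(O;X)+O(\delta), \tag{9}$$

where the expectation is over the channel selected by $M_{t-1}$.

The memory rate bounds the complexity of the belief at resolution $\delta$.

**Lemma 5.** *If $n\delta^2\ge1$, then $\frac1n\sum_{t=2}^nR_{\delta^2}(Y_t)\le\mathcal I_M+C$.*

*Proof.* Let $[y]$ be a point of $\mathbb Z^k$ nearest to $y/\delta$. Taking $Z=\delta[Y_t^-]$ gives $R_{\delta^2}(Y_t)\le H([Y_t^-])+C$. Since $Y_t^-$ is a function of $M_{t-1}$, and $b_t$ is a function of $M_t$,

$$H([Y_t^-])\le I(M_{t-1};M_t)+H([Y_t^-]-[b_t]).$$

A lattice-valued variable $U$ has $H(U)\le C+\mathrm E|U|^2$, by comparison with a discrete Gaussian. The last entropy is thus at most $C+C\delta^{-2}\mathrm E|Y_t-b_t|^2$. By orthogonality and (8),

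$$\mathrm E|Y_t-b_t|^2=\mathrm E|Y_t|^2-\mathrm E|b_t|^2\le\mathrm E|b_{t-1}|^2-\mathrm E|b_t|^2+C\delta^2.$$

Sum over $t$. The average of $I(M_{t-1};M_t)$ is at most $\mathcal I_C$, and (2) finishes the proof. $\square$

**Theorem 6.** *Fix $\alpha,\beta\ge0$. In the regime (1), uniformly over all policies,*

$$\mathcal D+\alpha\,\mathcal I_M/\ell+\beta\,\mathcal I_S\ge\Lambda(\alpha,\beta)-o(1).$$

*Proof.* Since $\Lambda\le1$, we may assume $\alpha\mathcal I_M/\ell\le1$. Fix a regular $h$ and an integer $N$.

*Choice of scales.* Put $\ell'=\ell-2\log\ell$. For $\theta\in[0,1]$, let

$$\eta_j=\ell^{-2}e^{-2\ell'(j-1+\theta)/N},\qquad 1\le j\le N.$$

These scales lie in $[\delta^2\ell^2,\ell^{-2}]$ and satisfy the assumptions of lemma 4, uniformly in $\theta$. For uniformly random $j$ and $\theta$, the variable $\log\eta_j$ is uniform on an interval of length $2\ell'$. By (5) and lemma 5, some $\theta$ satisfies

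$$\frac1n\sum_{t=2}^n\frac1N\sum_j\dim_{\eta_j}(Y_t)\le\frac{\mathcal I_M+C}{\ell'}. \tag{10}$$

Fix this $\theta$, and let $\Psi_t=N^{-1}\sum_j\Psi_{\eta_j}(Y_t)$.

*Growth of the potential.* Let $t\ge2$, and let $F$ and $\Pi$ be the functions of section 3.3 for $Y_t$. By (4) and convexity,

$$\Psi_t=\mathrm EF(Y_t),\qquad \Psi_{t-1}\ge\mathrm EF(Y_{t-1})\ge\mathrm EF(b_{t-1}).$$

Again write $y=Y_t^-$. The segment from $y$ to $Y_t$ has length at most $C\delta$, so (6) applies on it at every scale, with $\rho=C/\ell$. Convexity and (6) give

$$\mathrm E[F(y)-F(b_{t-1})]\le\delta^2\,\mathrm E\langle Q^\top b_{t-1},\nabla F(y)\rangle=\delta^2\big(\mathrm E\langle Q^\top y,\nabla h(y)\rangle+o(1)\big).$$

Let $\tilde g(x)=K_y^{1/2}\Sigma_y\bar g(x)$ and $\Theta=\frac12\mathrm E_0\tilde g\tilde g^\top$. The matrix $\Theta$ is bounded, and is a function of $M_{t-1}$. In the Taylor expansion of $F$ about $y$, the linear term has mean zero. So (6) and (8) give

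$$\mathrm E[F(Y_t)-F(y)]=\delta^2\big(\mathrm E\operatorname{tr}(\Theta\,\Pi(y))+o(1)\big).$$

*Selection of features.* Let $(\Theta-\alpha I)_+$ be the positive part of $\Theta-\alpha I$. Since $\Pi\succeq0$,

$$\operatorname{tr}(\Theta\Pi)\le\alpha\operatorname{tr}\Pi+\operatorname{tr}(\Theta-\alpha I)_++C\big(\lambda_{\max}(\Pi)-1\big)_+.$$

By (6), $\Pi(y)=\Pi(Y_t)+o(1)$, so lemma 4 bounds the first and last terms in expectation.

The middle term is attained by an attention. For each eigenvalue $\lambda_i>\alpha$ of $\Theta$, with orthonormal eigenvectors $e_i$, take the feature $\phi_i=\langle e_i,\tilde g\rangle/\sqrt{2\lambda_i}$. These features are centered and orthonormal, and $\mathrm E_0[\tilde g\phi_i]=\sqrt{2\lambda_i}\,e_i$. Together with $\kappa$ they form an attention $u$, for which

$$\operatorname{tr}(\Theta-\alpha I)_+=\tfrac12\operatorname{tr}(\Sigma_yJ_u\Sigma_yK_y)-\alpha r(u).$$

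Combining these estimates,

$$\frac{\Psi_t-\Psi_{t-1}}{\delta^2}\le\mathrm E\big[\mathcal G_uh(y)-\alpha r(u)\big]+\frac\alpha N\sum_j\dim_{\eta_j}(Y_t)+\frac C{\sqrt N}+o(1).$$

*Summation.* By (3), $\mathcal G_uh(y)-\alpha r(u)\le\bar d(y)+\beta i(u)-\Lambda_h$. Also

$$\mathrm E\bar d(y)\le\mathrm E\bar d(Y_t)+C\delta\le\mathrm E\,d(W_t,A(M_t))+C\delta.$$

Average over $t$, using (9) and (10). The potential telescopes to $O(1/(n\delta^2))$, which leaves

$$\Lambda_h\le\mathcal D+\alpha\mathcal I_M/\ell+\beta\mathcal I_S+C/\sqrt N+o(1).$$

Let $\delta\to0$, then $N\to\infty$, and take the supremum over $h$. $\square$

**Corollary 7.** *Let $\pi$ be the stationary distribution of $Q$. Then $\mathcal D^*(m,s)\ge\bar d(\pi)-C\sqrt m$. In the regime (1), policies with $\mathcal I_M=o(\ell)$ have $\liminf\mathcal D\ge\bar d(\pi)$, which is the limiting cost of the best constant action.*

*Proof.* On vectors with zero sum, all eigenvalues of $Q^\top$ have negative real part. The Lyapunov equation thus gives a convex quadratic $h_0$ with $\langle Q^\top y,\nabla h_0(y)\rangle=-|y-\pi|^2$.

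Take $h=h_0/\sqrt m$, $\beta=0$ and $\alpha=C/\sqrt m$, with $C$ large enough that $\alpha r(u)$ dominates the second-order term of $\mathcal G_uh$. Then

$$\Lambda_h\ge\inf_y\big[\bar d(\pi)-C|y-\pi|+|y-\pi|^2/\sqrt m\big]\ge\bar d(\pi)-C\sqrt m,$$

with constants independent of $m$. This gives the first claim. For the second, apply theorem 6 and let $m\to0$. $\square$

### 4.2. Belief MDP for Blocks

To match the bound, we plan over blocks of about $\tau/\delta^2$ steps, with a small discount rate $\gamma\le1/4$.

Call an attention *integral* if $\phi$ is an invertible affine image of a function $\psi$ with values in $\mathbb Z^r$. Any feature vector can be approximated by a rational one, then centered and orthonormalized. So there is a countable family $\mathcal U$ of integral attentions whose triples $(r,i,J)$ are dense among all such triples.

We use unnormalized beliefs $x\in\mathbb R_+^{\mathcal W}$, and extend $c(\cdot,u)$ homogeneously with degree one. Let $\odot$ denote the coordinatewise product, and let $G$ be a standard Gaussian in $\mathbb R^{r(u)}$. An idealized block performs the update

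$$T_ux=(I+\tau Q^\top)(x\odot L),\qquad L_w=\exp\big(\sqrt\tau\langle\mu_w,G\rangle-\tau|\mu_w|^2/2\big).$$

Its Bellman equation is

$$V(x)=\inf_{u\in\mathcal U}\big\{\tau c(x,u)+(1-\gamma\tau)\,\mathrm EV(T_ux)\big\}. \tag{11}$$

For small $\tau$ we have $\mathrm E\|T_ux-T_ux'\|_1\le\|x-x'\|_1$. Value iteration from zero therefore converges to a solution $V$ which is nonnegative, concave, homogeneous and $(C/\gamma)$-Lipschitz.

**Lemma 8.** *For each $\gamma$ and all sufficiently small $\tau$, $\ \gamma\max_{\mathcal S}V\le\Lambda(\alpha,\beta)+C\gamma$.*

*Proof.* Let $v=\min_{\mathcal S}V$ and $v'=\max_{\mathcal S}V$. We show that $v'-v\le C$, and then that $\gamma v\le\Lambda+C\gamma$.

*Oscillation.* The function $V(x)-v\|x\|_1$ is nonnegative, concave and homogeneous, and hence increasing in each coordinate. Since $x\ge(\min_wx_w)\,y$ for all $y\in\mathcal S$,

$$V(x)\ge v\|x\|_1+(v'-v)\min_wx_w.$$

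Start at a minimizer of $V$ on $\mathcal S$ and iterate (11) for $\lceil1/\tau\rceil$ steps, choosing attentions within $\tau\|x\|_1$ of the infimum. The final vector $\hat x$ has $\mathrm E\|\hat x\|_1=1$, so

$$v\ge(1-2\gamma)\big(v+(v'-v)\,\mathrm E\min_w\hat x_w\big)-2.$$

As $\gamma v\le C$, it remains to show that $\mathrm E\min_w\hat x_w\ge c_0$.

The coordinate $\hat x_w$ is a sum over paths of the chain $I+\tau Q$ that end at $w$. Each path contributes its probability times a product of factors $L$. These probabilities sum to at least $c_0$, because $e^Q$ is positive. For each fixed path, the logarithm of the product is a martingale of bounded variance plus a bounded term. Jensen's inequality over paths gives $\mathrm E(-\log\hat x_w)_+\le C$. Thus $\mathrm E\log\min_w\hat x_w\ge-C$, and Jensen's inequality again proves the claim.

*Smoothing.* Let $\varepsilon=\gamma^2$, and let $U$ have a fixed smooth density with compact support in $\mathbb R^{\mathcal W}$. Put $\tilde V(x)=\mathrm EV(x\odot e^{\varepsilon U})$. This function is concave and homogeneous. It is a convolution in logarithmic coordinates, so its derivatives are bounded on compact subsets of the open orthant, uniformly in $\tau$. In particular,

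$$|\partial_w\tilde V|\le C/\gamma,\qquad x_w|\partial_w\partial_{w'}\tilde V|\le C/(\gamma\varepsilon). \tag{12}$$

The vectors $T_u(x\odot e^{\varepsilon U})$ and $(T_ux)\odot e^{\varepsilon U}$ differ by at most $C\tau\varepsilon\|x\odot L\|_1$. Averaging (11) gives, for every $u\in\mathcal U$,

$$\tilde V(x)\le\tau c(x,u)+(1-\gamma\tau)\,\mathrm E\tilde V(T_ux)+C\tau\gamma\|x\|_1.$$

Expand about $x$, using $\mathrm EL_w=1$ and $\operatorname{Cov}(L_w,L_{w'})=e^{\tau J_u(w,w')}-1$. The event that $T_ux$ leaves a fixed neighborhood of $x$ contributes $o(\tau)$, by Gaussian tails. As $\tau\to0$ we obtain

$$\gamma\tilde V(x)\le c(x,u)+\langle Q^\top x,\nabla\tilde V\rangle+\tfrac12\sum_{w,w'}J_u(w,w')\,x_wx_{w'}\,\partial_w\partial_{w'}\tilde V+C\gamma\|x\|_1+o(1), \tag{13}$$

uniformly in $u$ and on compact subsets of the open orthant.

Let $S=I+\varepsilon^2\mathbf 1\mathbf 1^\top$ and $h(y)=-\tilde V(Sy)$. This function is convex and smooth on $\mathcal S$. Homogeneity gives $\nabla^2h(y)\,y=0$, so $\Sigma_y$ can be replaced by $\operatorname{diag}(y)$ in $\mathcal G_uh$.

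For $x=Sy$ we have $S\operatorname{diag}(y)=\operatorname{diag}(x)+O(\varepsilon^2)$, $SQ^\top y=Q^\top x+O(\varepsilon^2)$, and $\min_wx_w\ge\varepsilon^2$. By (12), the two derivative terms in (13) equal $-\mathcal G_uh(y)+O(\varepsilon/\gamma)$. So for small $\tau$,

$$\gamma v\le c(y,u)-\mathcal G_uh(y)+C\gamma$$

for all $y\in\mathcal S$ and $u\in\mathcal U$. By density this holds for all attentions, and $\gamma v\le\Lambda_h+C\gamma$. $\square$

### 4.3. Counting Algorithm

Fix $\gamma$, and fix $\tau\le\gamma^4$ small enough for lemma 8. Partition $\mathcal S$ into finitely many convex *cells* of diameter at most $\tau\gamma^2$. For each cell choose a point, an action optimal at that point, and an attention within $\tau\gamma$ of the infimum in (11) there. By the Lipschitz bounds, every $y$ in the cell satisfies

$$\tau c(y,u)+(1-\gamma\tau)\,\mathrm EV(T_uy)\le V(y)+C\tau\gamma. \tag{14}$$

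> **Algorithm 1** Counting in Blocks
>
> **Memory:** a cell and a counter in $\mathbb Z^r$. The cell determines the action and the attention $(\kappa,\psi)$.
>
> Start with the cell of $P_1$ and a zero counter. For each block of $n_0=\lfloor\tau/\delta^2\rfloor$ steps:
>
> 1. In each step, draw $X_t\sim\kappa(\cdot|O_t)$ and add $\psi(X_t)$ to the counter.
> 2. In the last step, also compute the posterior of the next world state given the cell and the counter. Store the cell of this posterior and reset the counter.

The posterior depends only on the model and on the earlier transitions, so this defines a time-dependent policy.

**Theorem 9.** *In the regime (1), algorithm 1 satisfies*

$$\limsup_{\delta\to0}\big[\mathcal D+\alpha\,\mathcal I_M/\ell+\beta\,\mathcal I_S\big]\le\Lambda(\alpha,\beta)+C\gamma.$$

*Proof.* In this proof, $o(1)$ refers to $\delta\to0$ with $\gamma$ and $\tau$ fixed. Only finitely many attentions occur.

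Let $y$ be the distribution of the first world state of a block, given the stored cell. It is an average of posteriors in that cell, and so lies in it. Let $u$ be the attention of the cell.

*Cost of a block.* Given the cell, the world's distribution stays within $C\tau$ of $y$. The average distortion is thus at most $\mathrm E\bar d(y)+C\tau+o(1)$. By data processing and (9), the sensory rate is at most $\mathrm E\,i(u)+o(1)$.

Given the cell, each coordinate of the counter is an integer with variance $O(\delta^{-2})$, so its entropy is at most $\ell+O(1)$. The memory rate is at most $H(M_t)\le(\mathrm E\,r(u)+o(1))\,\ell$. The total cost per step is therefore at most $\mathrm Ec(y,u)+C\gamma+o(1)$.

*Belief after a block.* Condition on the cell. Let $W$ and $W'$ be the first states of this block and the next. The variable $G_\delta=n_0^{-1/2}\sum_t\phi(X_t)$ is a function of the counter.

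Given the world's path, the terms $\phi(X_t)$ are independent and bounded, with means $\delta\mu_{W_t}$ and covariances $I+O(\delta)$. By the central limit theorem, uniformly over paths, $G_\delta$ is asymptotically $\mathcal N(\sqrt\tau\bar\mu,I)$, where $\bar\mu$ is the average of $\mu_{W_t}$ over the block.

Replacing $\bar\mu$ by $\mu_W$ matters only if the world jumps, which has probability $O(\tau)$. It then changes the Gaussian by $O(\sqrt\tau)$ in total variation. Also $p^{n_0}=I+\tau Q+O(\tau^2)+o(1)$. So for any fixed finite partition of $\mathbb R^r$ into rectangles $E_i$,

$$\sum_i\big\|\Pr(W'=\cdot\,,G_\delta\in E_i)-\mathrm E[T_uy;\,G\in E_i]\big\|_1\le C\tau^{3/2}+o(1).$$

Choose the partition so that each $L_w$ is within $\tau\gamma^2$, in $L^1$, of its conditional expectation given the rectangle. Let $Y'$ be the posterior computed in step 2. Concavity, homogeneity and the Lipschitz bound give

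$$\mathrm EV(Y')\le\sum_iV\big(\Pr(W'=\cdot\,,G_\delta\in E_i)\big)\le\mathrm EV(T_uy)+C\tau\gamma+o(1).$$

The belief $y'$ that starts the next block lies in the same cell as $Y'$. Averaging over cells and using (14),

$$\tau\,\mathrm Ec(y,u)\le\mathrm EV(y)-\mathrm EV(y')+\tau\big(\gamma\max_{\mathcal S}V+C\gamma\big)+o(1).$$

Average over the blocks, whose number tends to infinity, and apply lemma 8. An incomplete last block contributes $o(1)$. $\square$

*Proof of theorem 1.* Theorem 6 gives the lower bound. For the upper bound, fix $0<m'<m$, $0<s'<s$, $0<\epsilon<1$ and a large $T$.

Apply theorem 9 at each point of a fine finite net of $[0,T]^2$. The resulting policies have $\mathcal I_M/\ell\le|\mathcal W|$ and $\mathcal I_S\le\log|\mathcal O|$ for small $\delta$. So for each $(\alpha,\beta)\in[0,T]^2$, one of them satisfies

$$\mathcal D+\alpha(\mathcal I_M/\ell-m')+\beta(\mathcal I_S-s')\le\mathcal D^*(m',s')+\epsilon.$$

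By the minimax theorem, some convex combination of their costs satisfies this for all such prices at once. Draw the index of the policy as part of $M_0$, and keep it in memory. This averages $\mathcal D$ and $\mathcal I_S$, and $\mathcal I_M$ exceeds its average by at most the entropy of the index. Therefore

$$\mathcal D\le\mathcal D^*(m',s')+\epsilon,\qquad \mathcal I_M/\ell\le m'+2/T+o(1),\qquad \mathcal I_S\le s'+2/T.$$

For large $T$ and small $\delta$, all three rate constraints hold, by (2). Finally let $\epsilon\to0$ and $(m',s')\to(m,s)$. The function $\mathcal D^*$ is finite and convex, and so is continuous at $(m,s)$. $\square$

## 5. Symmetric Channel

### 5.1. The Boundary

We now solve the first example of Fox & Tishby (2012) in the regime (1). States, observations and actions are $\pm1$, and a wrong action costs $1$. The state flips with probability $\lambda\delta^2$, where $\lambda>0$. It is observed correctly with probability $(1+\delta)/2$.

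Represent a belief by its mean $y\in[-1,1]$, so that $\bar d(y)=(1-|y|)/2$. An attention has at most one feature. Its *intensity* is $a=(\mathrm E_0[O\phi(X)])^2\in[0,1]$, with $a=0$ if there is no feature, and

$$\mathcal G_uh=-2\lambda y\,h'+\tfrac a2(1-y^2)^2h''.$$

The least sensory rate at intensity $a$ is

$$\iota(a)=\log2-H\Big(\tfrac{1+\sqrt a}2,\tfrac{1-\sqrt a}2\Big)=\sum_{j\ge1}\frac{a^j}{2j(2j-1)}.$$

Indeed, $I_0(O;X)=\mathrm E_0\,\iota(\mathrm E_0[O|X]^2)\ge\iota(a)$ by the Jensen and Cauchy–Schwarz inequalities. A binary symmetric channel gives equality.

The solution counts while $|y|$ is below a threshold $b$, and rests at $|y|=b$. Fix $b\in(0,1)$ and a price ratio $\chi\ge0$. For $v\ge0$, define

$$\Phi(v)=\min_{0<a\le1}\frac{v+1+\chi\iota(a)}a,\qquad \Gamma=\frac{4\lambda b^2\Phi(0)}{(1-b^2)^2}.$$

Let $P$ solve, on $[0,b]$,

$$P'(y)=-\frac{4\lambda\,\Phi(\Gamma-yP(y))}{(1-y^2)^2},\qquad P(b)=\Gamma/b. \tag{15}$$

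Let $a(y)$ be the minimizer in $\Phi(\Gamma-yP(y))$, and put

$$\omega(y)=\frac{4\lambda}{a(y)(1-y^2)^2},\qquad G(y)=e^{-\int_0^yz\,\omega(z)\,dz},\qquad Z=\int_0^b\omega G\,dy+\frac{G(b)}b.$$

**Theorem 10.** *For the symmetric channel, the rates*

$$m=\frac1Z\int_0^b\omega G\,dy,\qquad s=\frac1Z\int_0^b\iota(a)\,\omega G\,dy$$

*satisfy $\mathcal D^*(m,s)=\frac12(1-1/Z)$. The prices $\alpha=1/(2P(0))$ and $\beta=\chi\alpha$ support this point, with $\Lambda(\alpha,\beta)=\frac12-\alpha\Gamma$. Every pair $\alpha>0$, $\beta\ge0$ arises in this way, so these formulas determine all of $\mathcal D^*$.*

*Proof.* Extend $\Phi$ by the value $\Phi(0)$ to negative arguments. It is then Lipschitz, and (15) has a unique solution. Wherever $\Gamma/y-P(y)$ is negative in $(0,b)$, its derivative is $-\Gamma/y^2+4\lambda\Phi(0)/(1-y^2)^2<0$. Since it vanishes at $b$, it is never negative. Thus $v(y)=\Gamma-yP(y)\ge0$.

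Extend $P$ by $\Gamma/y$ on $[b,1]$. The result is decreasing, and is $C^1$ by the choice of $\Gamma$. Let $h$ be the even function with

$$h'(y)=\frac{P(0)-P(y)}{4\lambda P(0)}\qquad\text{for }y\ge0.$$

It is convex and $C^2$. For $y\ge0$,

$$c(y,u)-\mathcal G_uh(y)=\tfrac12-\alpha\Gamma+\alpha\Big[v(y)+r(u)+\chi i(u)+a\,\frac{(1-y^2)^2P'(y)}{4\lambda}\Big].$$

The coefficient of $a$ in the bracket equals $-\Phi(v(y))$ on $[0,b]$. On $[b,1]$ it is at least $-\Phi(0)$, and $v=0$ there. So the bracket is nonnegative. It vanishes for $y<b$ at the cheapest attention of intensity $a(y)$, and for $y=b$ at the trivial attention. In particular $\Lambda(\alpha,\beta)\ge\frac12-\alpha\Gamma$.

Now take the symmetric distribution of $y$ in which $|y|$ has density $\omega G/Z$ on $(0,b)$ and an atom $G(b)/(bZ)$ at $b$. Use the attentions just described. Since $G'=-y\omega G$, we have $\mathrm E|y|=1/Z$. For any even $C^2$ function $f$,

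$$Z\,\mathrm E\,\mathcal G_uf=2\lambda\int_0^b(Gf')'\,dy-2\lambda G(b)f'(b)=0.$$

Odd functions also give zero, by symmetry. Averaging in (3), with $D=\frac12(1-1/Z)$, yields $\Lambda(\alpha',\beta')\le D+\alpha'm+\beta's$ for all prices. Averaging the identity for $h$ gives $D+\alpha m+\beta s=\frac12-\alpha\Gamma$. Equality therefore holds at $(\alpha,\beta)$, and $\mathcal D^*(m,s)=D$.

For fixed $\chi$, the value $P(0)$ is continuous in $b$. Since $0\le v\le\Gamma$, it tends to $0$ as $b\to0$. It is at least $\Gamma/b$, and so tends to infinity as $b\to1$. All $\alpha>0$ therefore occur. These suffice in the definition of $\mathcal D^*$, because $\Lambda$ is nondecreasing in $\alpha$. $\square$

When $\chi=0$ the intensity is $1$, and the solution is a quadrature. Let

$$G(y)=e^{-2\lambda y^2/(1-y^2)},\qquad J(b)=\int_0^b\frac{4\lambda\,G(y)}{(1-y^2)^2}\,dy.$$

For $0<m<1$ and every $s\ge m\log2$, we then have $\mathcal D^*(m,s)=D_\lambda(m)$, where

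$$m=\frac{bJ(b)}{bJ(b)+G(b)},\qquad D_\lambda(m)=\frac12-\frac{b}{2\,(bJ(b)+G(b))}. \tag{16}$$

The function $D_\lambda$ is strictly decreasing, since its supporting prices are positive.

### 5.2. The Extent of the Tradeoff

**Corollary 11.** *For the symmetric channel, fix $0<m_0<1$ and consider the rate pairs $(m,s)$ with $\mathcal D^*(m,s)\le D_\lambda(m_0)$.*

1. *The least memory rate among them is $m_0$. At that memory rate, the least sensory rate is $m_0\log2$.*
2. *All of them have $s\ge m_0/2$.*
3. *For fixed $\lambda$, as $m_0\to0$, the infimum of their sensory rates is $(1+o(1))\,m_0/2$.*

*Proof.* Suppose that $\alpha+\beta\iota(a')\ge\alpha_0a'$ for all $a'\in[0,1]$. Then $\Lambda(\alpha,\beta)\ge\Lambda(\alpha_0,0)$. Indeed, $\bar d+\alpha_0a'-\mathcal G_uh$ is affine in the intensity $a'$, and so is minimized at $a'=0$ or $a'=1$.

For $0<a<1$, convexity of $\iota$ allows the choice $\beta=\alpha_0/\iota'(a)$ and $\alpha=\alpha_0a-\beta\iota(a)\ge0$. Optimizing over $\alpha_0$ gives

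$$\mathcal D^*(m,m\,\iota(a))\ge D_\lambda(ma)\qquad\text{for }0<m<1.$$

Together with (16), this proves the first claim.

Since $\iota(a')\ge a'/2$, we may also take $\alpha=0$ and $\beta=2\alpha_0$. This gives $\mathcal D^*(m,s)\ge D_\lambda(2s)$ for all $m$ and all $0<s<1/2$, which proves the second claim.

The distribution in the proof of theorem 10 also satisfies $\mathrm E\,\mathcal G_uf=0$ when $a(y)$ is replaced by any constant $a\in(0,1]$. Hence

$$\mathcal D^*(m,m\,\iota(a))\le D_{\lambda/a}(m).$$

By (16), $\frac12-D_\lambda(m)\sim\sqrt{m/(16\lambda)}$ as $m\to0$. Fix $a$ and $\epsilon>0$, and take $m=(1+\epsilon)m_0/a$. For small $m_0$ we have $D_{\lambda/a}(m)<D_\lambda(m_0)$, at the sensory rate $(1+\epsilon)m_0\,\iota(a)/a$. Letting $a$ and $\epsilon$ tend to zero proves the third claim. $\square$

## 6. Conclusion

For slow irreducible worlds with weak observations and long horizons, we have found the limiting global optimum of information-constrained planning. No memory domain or inference policy improves on choosing a few features and counting them in blocks. Memory is charged for the number of features being counted, and perception for the accuracy with which they are read. In the symmetric channel, scarce memory favors short periods of exact observation, while scarce perception favors long periods of noisy observation. The second strategy saves at most a factor $2\log2$ in sensory rate.

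The results are first-order asymptotics, and the matching policy uses the time dependence that the model allows. We have not determined the boundary at a fixed signal strength, or the lower-order terms of the memory rate.
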